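# The Complexity of On-Line Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

On-line policy iteration (PI) improves the policy only at the state currently occupied by the system. It is known to reach a locally optimal policy after finitely many stages. We ask how long this takes, and when the limit is globally optimal. We show that for every fixed discount factor the algorithm can make $2^{\Omega(n^{1/3})}$ policy changes on a problem with $n$ states. We also show that for every fixed rational discount factor it is PSPACE-complete to decide whether its limit is optimal. Both results hold for deterministic problems with at most two controls per state, so they apply to every implementation of the policy improvement operation. The same problems are solved in polynomial time by classical PI, and in expected polynomial time by on-line PI with uniform exploration.

## 1. On-Line Policy Iteration with a Fixed Discount Factor

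We consider an infinite horizon dynamic programming problem with $n$ states, finite control sets $U(x)$, transition probabilities $p_{xy}(u)$, stage costs $g(x,u,y)$, and discount factor $\alpha\in(0,1)$. We write $J_\mu$ for the cost function of a stationary policy $\mu$, $J^*$ for the optimal cost function, and $T_\mu$, $T$ for the corresponding Bellman operators. The Q-factors of $\mu$ are
$$Q_\mu(x,u)=\sum_y p_{xy}(u)\big(g(x,u,y)+\alpha J_\mu(y)\big),$$
and $\mu$ is optimal if and only if
$$Q_\mu(x,u)\ge J_\mu(x)\qquad\text{for all }x\text{ and }u\in U(x).\tag{1.1}$$

The on-line PI algorithm of Bertsekas [Ber21] maintains a state $x_k$ and a policy $\mu^k$. If some control $u$ satisfies $Q_{\mu^k}(x_k,u)<J_{\mu^k}(x_k)$, it obtains $\mu^{k+1}$ by adopting one such control at $x_k$. Otherwise $\mu^{k+1}=\mu^k$. The system then moves under the control $\mu^{k+1}(x_k)$. It is shown in [Ber21] that the policies eventually equal some $\bar\mu$ that cannot be improved at the states visited infinitely often. An example there shows that $\bar\mu$ need not be optimal.

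This leaves open the convergence time, and the question of which initial conditions lead to an optimal limit. We address both for *binary deterministic problems*, by which we mean deterministic problems with at most two controls per state. For these problems $(x_0,\mu^0)$ determines the entire course of the algorithm. We prove the following.

(a) For every $\alpha$, the number of policy changes can be $2^{\Omega(n^{1/3})}$ (Prop. 4.1).

(b) For every rational $\alpha$, deciding whether $\bar\mu$ is optimal is PSPACE-complete (Prop. 4.2). Thus, unless P = PSPACE, no efficiently checkable condition is both necessary and sufficient for the algorithm to succeed.

To our knowledge, no superpolynomial lower bound or hardness result was known for this algorithm. Chang [Cha21] proves finite convergence of a variant based on policy switching, and notes the difficulty of comparing convergence rates. With two controls per state, and with the current control retained in ties, his variant coincides with the algorithm above. Li et al. [LCL26] study cost improvement for a finite horizon version.

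A fixed discount factor is usually the easy case. Howard's PI and the simplex method with Dantzig's rule are then strongly polynomial [Ye11], [HMZ13], [Sch16]. Accordingly, the exponential lower bounds for Howard's PI in [Fea10] and [HDJ12], and the recent deterministic ones of Zhong and Ye [ZhY26], are either undiscounted or have $\alpha$ tending to 1. Melekopoglou and Condon [MeC94] give exponential lower bounds for single-state PI when an external rule chooses the state to improve. PSPACE-completeness results for simplex rules appear in [APR14] and [FeS15]. They concern the path followed or the particular optimal solution found, whereas (b) concerns whether an optimal solution is found at all.

We borrow from [Fri09] and [Fea10] the general idea of using a large improvement to repeat a long sequence of small ones. The difficulty particular to on-line PI is that there is no external rule for choosing states. Each state to be reset must be reached by the system itself, using only controls that currently look best. Sections 2 and 3 resolve this difficulty in an undiscounted acyclic model, and Section 4 transfers the construction to discounted problems.

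## 2. Policy Improvement in Acyclic Networks

A *network* is a finite acyclic directed graph with integer arc costs and at most two arcs leaving each node. Nodes without outgoing arcs are called *ports*. A *selection* chooses one outgoing arc at every other node.

Given terminal costs $e(p)$ at the ports, the *value* $V(u)$ of a node is the cost of the selected path from $u$, including the terminal cost. We take $e=0$ unless stated otherwise. The *offer* of an arc $(u,v)$ is its cost plus $V(v)$.

A *pass* starts at some node and proceeds until it reaches a port. At each node it selects an arc of least offer, keeping the current arc in a tie, and follows that arc. A pass that starts at a port ends immediately. A pass is *strict* if it encounters no ties.

We will use the following robustness property.

**(R)** Suppose all arc costs are multiples of $\Lambda$, and a pass is strict for $e=0$. Then it is unchanged, and still strict, for any $e$ with $\max e-\min e<\Lambda$.

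Indeed, the two offers in each comparison differ by a nonzero multiple of $\Lambda$ plus the difference of two terminal costs.

### *Clocks and Registers*

Our first device lowers the values of chosen nodes to prescribed levels, in a prescribed order. Let $w_0=0,w_1,\ldots,w_m$ be integers with
$$w_i\le w_{i-1}-(m+1),\qquad i=1,\ldots,m.\tag{2.1}$$

A *clock* consists of a port $r_0$, called the *root*, nodes $r_1,\ldots,r_m$, and ports $B_1,\ldots,B_m$. Node $r_i$ has an arc to $r_{i-1}$ of cost 0 and an arc to $B_i$ of cost $w_i-i$. We say that step $i$ is *armed* if the first arc is selected, and *fired* if the second is. The clock is armed if all its steps are.

A *register* $R$ with steps $i_1<\cdots<i_k$ is a path of $k$ nodes joined by arcs of cost 0. Its $j$th node also has an arc to $r_{i_j}$, of cost $i_j$. We use $R$ to denote the first node as well.

> **Proposition 2.1:** Let $i^*$ be the largest fired step, with $i^*=0$ if there is none.
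>
> (a) A pass from $r_i$, where $i>i^*$, is strict and fires step $i$.
>
> (b) Let $i_l$ be the first step of $R$ exceeding $i^*$. Assume that for each $j<l$, some step strictly between $i_j$ and $i_{j+1}$ is fired. Then, whatever the selection within $R$, a pass from $R$ is strict, fires step $i_l$, and leaves $V(R)=w_{i_l}$.

**Proof:** Let $\rho(i)$ be the largest fired step not exceeding $i$, or 0 if there is none. Then $V(r_i)=w_{\rho(i)}-\rho(i)$. Part (a) follows from $w_i-i<w_{i^*}-i^*$.

For part (b), put $A_j=i_j+V(r_{i_j})$, so that
$$w_{\rho(i_j)}\le A_j\le w_{\rho(i_j)}+m.$$
At the $j$th node of $R$, the arc to the clock offers $A_j$. The other arc, if there is one, offers $A_{j'}$ for some $j'>j$.

If $j<l$, then $\rho(i_{j'})>\rho(i_j)$, so $A_{j'}<A_j$ by Eq. (2.1). If $j=l$, then $\rho(i_{j'})=\rho(i_l)=i^*$, so $A_{j'}>A_l$. The pass therefore goes to $r_{i_l}$, and part (a) applies. **Q.E.D.**

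### *Machines*

We now link passes together, by letting the port at which one pass ends determine where the next begins.

> **Definition 2.1:** A *machine* is a network with the following additional structure.
>
> (a) It has a start node, a distinguished clock (possibly with $m=0$), and two *exit* ports $E_0,E_1$. The ports other than the root are listed as $p_1,\ldots,p_K$, and this list ends with $B_m,\ldots,B_1,E_0,E_1$.
>
> (b) Each port other than the root and the exits has a *restart node*. This node may depend on the value of one Boolean variable, in which case the port is said to *query* that variable.
>
> (c) Some nodes outside the distinguished clock have a *designated* outgoing arc. A selection is *ready* if it contains all the designated arcs.

Given values of the variables, a *run* begins with a pass from the start node. Each subsequent pass begins at the restart node of the port just reached. The run stops at an exit.

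The machine *computes* a Boolean function $\phi$ if the following holds for every assignment of the variables and every ready selection with armed clock. The run consists of finitely many strict passes, never reaches the root, stops at $E_\phi$, and leaves a ready selection. The clock need not be armed at the end.

## 3. Running a Machine Twice

The next proposition is the basis of our results. It doubles the length of a run while adding only a constant number of ports, apart from those needed for queries.

> **Proposition 3.1:** Let $M$ compute $\phi$, and let $v$ be a variable queried by $\kappa\ge0$ of its $K$ nonroot ports. There is a machine $M'$ that computes
> $$\neg\big(\phi|_{v=0}\wedge\phi|_{v=1}\big),$$
> and each run of $M'$ contains two complete runs of $M$. It has $K+\kappa+34$ nonroot ports and $O(K)$ additional nodes. No port queries $v$, and the number of ports querying each other variable is unchanged. If $C_0\ge1$ bounds the absolute path costs of $M$, those of $M'$ are $O(KC_0)$.

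Values never increase, so to repeat a run we must rearm the clock of $M$ and lower the values of all its ports by nearly the same amount. During a run these ports have to lead to different restart nodes, which prevents a single improvement from lowering them all.

We will divert the system once through each of $p_1,\ldots,p_K$, leaving their values in steeply decreasing order. This order allows a whole chain of nodes to be restored in one pass. After three such passes the clock of $M$ is armed, and all the $p_j$ lead to one register. One further improvement then lowers them together.

### *The Construction*

Let $\eta=33$ and $\Lambda=6\eta$. Multiply the arc costs of $M$ by $\Lambda$, and set
$$C=\Lambda C_0,\qquad S=3C,\qquad H=(K+1)S,\qquad \beta_0=-4H,\qquad \beta_1=-8H.$$
Let $y$ be the last node $r_m$ of the clock of $M$.

We add a new clock with 32 steps, which is the distinguished clock of $M'$. We attach to it six registers $G,Z,R_0,R_1,F_0,F_1$, and identify the root of $M$ with the first node of $Z$. We also add new exits $E_0',E_1'$, and a node $f$ with arcs of cost 0 to $F_0$ and $F_1$.

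For $j=1,\ldots,K$ and $s=0,1$, we add nodes $a_j,b_j^s,t_j^s$ and ports $q_j^s$. The ports $q_j^0$ and $q_j^1$ are distinct if $p_j$ queries $v$, and are the same port otherwise. The arcs are given in Table 1, with the conventions $a_{K+1}=G$ and $t_{K+1}^s=R_s$.

| Node | First arc to | Cost | Second arc to | Cost |
|---|---|---|---|---|
| $p_j$ | $b_j^0$ | $0$ | $b_j^1$ | $0$ |
| $b_j^s$ | $t_j^s$ | $0$ | $q_j^s$ | $\beta_s$ |
| $t_j^s$ | $t_{j+1}^s$ | $0$ | $q_j^s$ | $\beta_s-jS$ |
| $a_j$ | $a_{j+1}$ | $0$ | $p_j$ | $-\Lambda$ |

**Table 1.** The arcs added for port $p_j$ of $M$.

The designated arcs of $M'$ are those of $M$, the armed arcs of the clock of $M$, and the first arcs of all the nodes $b_j^s,t_j^s,a_j$.

The restart node of $q_K^s$ is $G$. For $j<K$, the restart node of $q_j^s$ is a new node, called a *hub*, with two arcs:

- One arc leads to $a_{j+1}$, at cost $-H$.
- The other leads, at cost 0, to the restart node of $p_j$ in $M$ when $v=s$. For the exit $p_{K-1}=E_0$, it leads to $Z$.

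If $p_j$ queries a variable other than $v$, then $q_j^0=q_j^1$ queries the same variable and has one hub for each of its values.

The start node of $M'$ is $F_1$. Table 2 lists the steps of the new clock, the register to which each belongs, and the restart node of its port. Steps 3 through 30 are labeled $(0,1),\ldots,(0,14),(1,1),\ldots,(1,14)$.

| Step $i$ | Register | $w_i$ | Restart node |
|---|---|---|---|
| 1 | $F_1$ | $-\eta$ | $F_0$ |
| 2 | $F_0$ | $-2\eta$ | $G$ |
| $(s,1)$ | $G$ | $\beta_s+2H$ | $Z$ |
| $(s,2)$ | $Z$ | $\beta_s+3\eta$ | $R_{1-s}$ |
| $(s,3)$ | $R_{1-s}$ | $\beta_s+2\eta$ | $R_s$ |
| $(s,4)$ | $R_s$ | $\beta_s+\eta$ | start node of $M$ |
| $(s,5)$ | $Z$ | $\beta_s-\eta$ | $F_1$ |
| $(s,6)$ | $F_1$ | $\beta_s-2\eta$ | $G$ |
| $(s,7)$ | $G$ | $\beta_s-3\eta$ | $R_s$ |
| $(s,8)$ | $R_s$ | $\beta_s-4\eta$ | $a_1$ |
| $(s,9)$ | $G$ | $\beta_s-H$ | $Z$ |
| $(s,10)$ | $Z$ | $\beta_s-H-\eta$ | $R_s$ |
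| $(s,11)$ | $R_s$ | $\beta_s-H-2\eta$ | $a_1$ |
| $(s,12)$ | $G$ | $\beta_s-H-3\eta$ | $y$ |
| $(s,13)$ | $Z$ | $\beta_s-H-4\eta$ | $t_1^s$ |
| $(s,14)$ | $R_s$ | $\beta_s-H-5\eta$ | $G$ if $s=0$, $f$ if $s=1$ |
| 31 | $F_0$ | $-10H$ | $E_0'$ |
| 32 | $F_1$ | $-10H-\eta$ | $E_1'$ |

**Table 2.** The clock of $M'$.

Since $H\ge9\Lambda$, Eq. (2.1) holds. We list the ports $q_j^s$ in increasing order of $j$, followed by the new clock ports and exits in the order required by Definition 2.1.

The graph is acyclic. A topological order is: the new hubs, the $a_j$, the nonport nodes of $M$, the $p_j$, the $b_j^s$, the $t_j^s$, $f$, the new registers, the new clock, and the new ports.

### *Analysis of a Run*

**Proof of Prop. 3.1:** The counts of nodes and ports follow from the construction. Every path has absolute cost at most $12H=O(KC_0)$. It remains to follow a run from a ready selection with armed clock.

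Call the steps $(s,5)$, $(s,6)$, 31, and 32 *optional*. We will see that steps fire in increasing order, and that only optional steps are skipped. In Table 2, any two successive steps of the same register have a nonoptional step between them. Hence Prop. 2.1(b) applies whenever a pass enters a register. The pass fires the first step of that register beyond the last fired step, and the register keeps the listed value until it is entered again. All other comparisons are verified below, and all are strict.

The run fires steps 1 and 2, and restarts at $G$. It then goes through two phases, $s=0$ and $s=1$. We show that phase $s$ begins and ends with a ready selection of $M'$, and contains a run of $M$ with $v=s$. Write $\beta=\beta_s$.

**(1) Running $M$.** Steps $(s,1)$ through $(s,4)$ fire in succession. Since the selection is ready, we then have, for all $j$,
$$V(a_j)=\beta+2H,\qquad V(Z)=\beta+3\eta,$$
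$$V(b_j^{1-s})=\beta+2\eta,\qquad V(b_j^s)=V(t_j^s)=\beta+\eta.$$
The next pass begins at the start node of $M$.

A pass that reaches $p_j$ chooses $b_j^s$. There it chooses $q_j^s$, whose offer is $\beta<\beta+\eta$. This sets $V(p_j)=V(b_j^s)=\beta$ and affects none of the other displayed values. Thus the terminal costs seen by $M$, namely the $V(p_j)$ and $V(Z)$, stay in $[\beta,\beta+3\eta]$. By (R), passes within $M$ behave as they do with zero terminal costs.

At a new hub, the arc into $M$ offers at most $\beta+3\eta+C$. The other arc offers $\beta+H$, which is larger. Hence each pass restarts as it would in $M$ with $v=s$. It follows that $M$ completes a run and is left with a ready selection.

If this run ends at $E_1=p_K$, the next pass begins at $G$. If it ends at $E_0$, the next pass enters $Z$, steps $(s,5)$ and $(s,6)$ fire, and a pass then begins at $G$. In both cases steps $(s,7)$ and $(s,8)$ fire next, giving
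$$V(G)=\beta-3\eta,\qquad V(R_s)=\beta-4\eta.$$

**(2) Visiting every port of $M$.** We claim that the next $K$ passes follow the paths
$$a_j\to p_j\to b_j^s\to t_j^s\to q_j^s,\qquad j=1,\ldots,K,\tag{3.1}$$
each but the first preceded by a hub.

Suppose this is true of the first $j-1$ passes, and that the $j$th has reached $a_j$. The nodes $a_i,t_i^s$ with $i\ge j$ still select their designated arcs. The comparisons are therefore as follows.

- At $a_j$, the arc to $p_j$ offers at most $\beta+2\eta-\Lambda=\beta-4\eta$. The other arc offers $\beta-3\eta$.
- At $p_j$, the arc to $b_j^s$ offers at most $\beta$. The other arc offers $\beta+2\eta$.
- At $b_j^s$, the arc to $t_j^s$ offers $\beta-4\eta$. The other arc offers $\beta$.
- At $t_j^s$, the arc to $q_j^s$ offers $\beta-jS$. The other arc offers $\beta-4\eta$.

So the pass follows the path (3.1). If $j<K$, the next pass starts at a hub. All the $V(p_i)$ and $V(Z)$ are at least $\beta-KS$, so the arc into $M$ offers at least $\beta-KS-C$. The arc to $a_{j+1}$ offers $\beta-3\eta-H$, which is smaller. This proves the claim.

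After the $K$th pass the run restarts at $G$, and steps $(s,9)$, $(s,10)$, $(s,11)$ fire. We now have
$$V(p_j)=V(t_j^s)=\beta-jS,\qquad V(a_j)=\beta-jS-\Lambda,\qquad j=1,\ldots,K,\tag{3.2}$$
$$V(G),\ V(Z),\ V(R_s)\le\beta-(K+1)S.\tag{3.3}$$

**(3) Restoring the designated arcs.** The next pass starts at $a_1$. By Eqs. (3.2) and (3.3), and since $S>\Lambda$, each $a_j$ prefers $a_{j+1}$ to $p_j$. The pass restores this whole chain, enters $G$, and fires $(s,12)$.

The next pass starts at $y$. Consider a node of the clock of $M$ whose port is $p_j$. Its arc to $p_j$ offers at least $\beta-jS-C$. By the ordering of the ports in Definition 2.1, the selected path after its other arc leaves $M$ either at some $p_{j'}$ with $j'>j$, or at $Z$. That arc therefore offers at most $\beta-(j+1)S+C$, which is smaller because $S=3C$. The pass arms the whole clock of $M$, enters $Z$, and fires $(s,13)$.

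The next pass starts at $t_1^s$. By Eqs. (3.2) and (3.3), each $t_j^s$ prefers $t_{j+1}^s$ to $q_j^s$. The pass restores this chain, enters $R_s$, and fires $(s,14)$.

The nodes $b_j^s$ returned to their designated arcs in part (2), and the nodes $b_j^{1-s},t_j^{1-s}$ were never visited. The designated arcs of $M$ have remained selected since the end of its run. Thus the phase ends with a ready selection of $M'$.

**(4) The output.** After the two phases a pass starts at $f$, where $V(F_0)=-2\eta$. If both runs of $M$ ended at $E_1$, then $V(F_1)=-\eta$. The pass enters $F_0$ and fires step 31, and the run stops at $E_0'$.

Otherwise some step $(s,6)$ has fired, so $V(F_1)<-2\eta$. The pass enters $F_1$ and fires step 32, and the run stops at $E_1'$. **Q.E.D.**

## 4. Convergence Time and Global Optimality

We now turn a network into a binary deterministic problem with a given discount factor $\alpha$. Assume that each port has been assigned a *destination*, which is either a node or one of two extra states $\tau,\tau'$.

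Let $d(u)$ be the largest number of arcs on a path ending at $u$, and let $D=\max_u d(u)$. Let $C\ge1$ bound the absolute arc costs, put $\Gamma=\alpha^{-D}C$, and let $L$ be the least positive integer with
$$\frac{\alpha^L\Gamma}{1-\alpha}<\frac12.$$
The states are the nodes, $\tau$, $\tau'$, and the intermediate states introduced below, each of which has one control.

(a) An arc $(u,v)$ of cost $c$ becomes a control at $u$ that leads to $v$ in $d(v)-d(u)$ transitions. The first transition costs $\alpha^{-d(u)}c$, and the others cost 0.

(b) Each port leads to its destination in $L$ transitions of cost 0.

(c) At $\tau$ we may stay or move to $\tau'$, both at cost 0. At $\tau'$ we may stay at cost $\Gamma$, or move to $\tau$ at cost $-\Gamma$. The initial policy stays at both states.

For any policy $\mu$, put $e_\mu(p)=\alpha^{d(p)}J_\mu(p)$. Since $|J_\mu|\le\Gamma/(1-\alpha)$, we have $|e_\mu(p)|<1/2$ at every port. Summing the costs along the selected path gives
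$$\alpha^{d(u)}Q_\mu\big(u,(u,v)\big)=\text{the offer of }(u,v)\text{ with terminal costs }e_\mu.\tag{4.1}$$

Consequently, at a node whose two offers are unequal for $e=0$, the Q-factors are ordered in the same way, because these offers differ by at least 1. At a node whose two competing paths end at the same port, ties are preserved as well. In particular, on-line PI reproduces every strict pass, and then continues from the destination of the port reached.

Finally, we divide all stage costs by $\Gamma$. This puts them in $[-1,1]$ and does not affect the algorithm.

The states $\tau,\tau'$ play the role of the counterexample in [Ber21]. If the system arrives first at $\tau$, it stays there forever, since moving has Q-factor $\alpha/(1-\alpha)>0$. If it arrives first at $\tau'$, it changes the control at $\tau'$, then at $\tau$, and thereafter alternates between them. Alternation satisfies Eq. (1.1) at both states, so
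$$J^*(\tau)=-\frac{\alpha}{1-\alpha^2}.\tag{4.2}$$

### *A Lower Bound on the Number of Policy Changes*

> **Proposition 4.1:** Fix $\alpha\in(0,1)$. For every $N\ge1$ there is a binary deterministic problem with $O(N^3)$ states and costs in $[-1,1]$, and an initial pair $(x_0,\mu^0)$, for which on-line PI changes the policy at least $2^N$ times. Moreover, $\|J_{\mu^k}-J_{\bar\mu}\|_\infty\ge1$ for all $k\le2^N$.

**Proof:** Begin with the machine that consists of a root and two exits, and has start node $E_1$. Apply Prop. 3.1 $N$ times, with variables that no port queries. After the first application a run changes the selection more than twice. Each further application at least doubles this number.

Convert the final machine to a discounted problem. The destinations are the restart nodes, and $\tau'$ for the exits and the root. Start from the start node, with a ready selection and an armed clock. The algorithm makes at least $2^N$ changes before it reaches $\tau'$. Until then $J_{\mu^k}(\tau')=1/(1-\alpha)$, whereas $J_{\bar\mu}(\tau')<0$.

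It remains to count the states. The machine has $O(N)$ ports and $O(N^2)$ nodes, and we may take $\log C=O(N\log(N+1))$.

To bound $D$, give the label $(\ell,j)$ to the nodes $p_j,a_j,b_j^s,t_j^s$ of the $\ell$th application. Give the label $(\ell,K+1)$ to its register nodes, its clock nodes $r_1,\ldots,r_{32}$, and $f$. Each label is shared by a bounded number of nodes, and neither coordinate decreases along an arc between labeled nodes. A path therefore contains $O(N)$ labeled nodes. It also contains at most one hub from each application, and at most one final port. Hence $D=O(N)$.

The subdivided arcs thus contribute $O(N^3)$ states. The paths leaving the ports contribute $O(NL)=O(N^2\log(N+1))$ states. **Q.E.D.**

### *Deciding Whether the Limit Is Optimal*

Our main result is that recognizing the successful initial conditions is as hard as any problem solvable in polynomial space.

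> **Proposition 4.2:** Fix a rational $\alpha\in(0,1)$. Given a binary deterministic problem with rational costs and a pair $(x_0,\mu^0)$, it is PSPACE-complete to decide whether the limit $\bar\mu$ of on-line PI is optimal. The problem remains PSPACE-hard when the costs lie in $[-1,1]$ and one of the following is guaranteed:
>
> (a) $J_{\bar\mu}=J^*$.
>
> (b) The system eventually stays at a state $\tau$ with $J_{\bar\mu}(\tau)\ge J^*(\tau)+\alpha$.

**Proof:** A stage of the algorithm can be computed exactly in polynomial time from $(x_k,\mu^k)$. If the policy is unchanged for $n$ consecutive stages, the system has closed a cycle and no further change occurs. We can therefore find $\bar\mu$ and test Eq. (1.1) in polynomial space.

For hardness, we use the PSPACE-completeness [StM73] of deciding the truth of
$$\exists v_N\,\forall v_{N-1}\cdots\exists v_2\,\forall v_1\ \phi(v_1,\ldots,v_N),\tag{4.3}$$
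where $N$ is even and $\phi$ is in conjunctive normal form.

*Evaluating the formula.* The function $\phi$ is computed by a machine with no arcs and one query port for each occurrence of a literal. The run starts at the first literal. A true literal restarts at the first literal of the next clause, or at $E_1$ if there is none. A false literal restarts at the next literal of its own clause, or at $E_0$ if there is none.

Apply Prop. 3.1 to $v_1,\ldots,v_N$ in turn. An application replaces a function $\psi$ by $\exists v\,\neg\psi$, so two applications replace it by $\exists v'\,\forall v\,\psi$. We obtain a machine $M$ without queries that computes the truth value of (4.3). It has polynomially many nodes, and its costs have polynomial bit length.

*Adding a final sweep.* We extend $M$ so that reaching $E_1$ causes every control to be made optimal. List all nodes of $M$, including its ports, as $u_1,\ldots,u_k$, so that every arc leads to an earlier node.

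Add a new clock with $m=2k+1$ and $w_i=-i(m+1)$, and denote its nodes and ports by $r_i$ and $B_i$. Add one register $R$, whose steps are the odd ones. Give each port $p$ of $M$ two arcs of cost 0, one to a new port $\hat p$ and one to $R$. The destinations are as follows.

- If $p$ has a restart node, that node is the destination of $\hat p$.
- The destination of $\hat E_0$ is $\tau$, and that of $\hat E_1$ is $R$.
- For $i=1,\ldots,k$, the destination of $B_{2i-1}$ is $r_{2i}$, and that of $B_{2i}$ is $u_i$.
- The destination of $B_m$ is $\tau'$. The two remaining ports are never reached, and have destination $\tau$.

Convert this network to a discounted problem, which takes polynomial time. Initially $M$ is ready, both clocks are armed, each $p$ selects $\hat p$, and the system is at the start node of $M$.

While the new clock is armed, $V(R)\ge1$. So each $p$ strictly prefers $\hat p$, and $M$ performs its usual run. If (4.3) is false, the system reaches $\tau$ and stays there. Then $J_{\bar\mu}(\tau)=0$, and Eq. (4.2) gives alternative (b).

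If (4.3) is true, the system enters $R$ and fires step 1. From then on $V(R)<0$. We claim that for $i=1,\ldots,k$ it fires step $2i$, and then makes a pass from $u_i$ that enters $R$ and fires step $2i+1$. We also claim that after this pass each of $u_1,\ldots,u_i$ selects a least-cost path to $R$.

We argue by induction. Step $2i$ fires by Prop. 2.1(a). If $u_i$ was a port of $M$, it strictly prefers $R$. Otherwise its successors already select least-cost paths to $R$. The competing paths then end at the same port, so by Eq. (4.1) the algorithm selects a least-cost path at $u_i$, and changes nothing at the earlier nodes. In both cases the pass enters $R$, and Prop. 2.1(b) completes the induction.

After step $m$ fires, the system moves to $\tau'$ and adopts the alternating controls at $\tau'$ and $\tau$. We verify Eq. (1.1) at the other states with two controls, using Eq. (4.1).

- At a nonport node of $M$, both paths end at $B_m$, and the selected one has least cost.
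- At a former port of $M$, the selected offer is $w_m<0$, and the other is 0.
- At a node of $R$ with two arcs, the selected offer is $w_m$, and the other is $w_i>w_m$ for some $i<m$.
- At $r_i$, the selected offer is $w_i-i$, and the other is $w_{i-1}-(i-1)$, which is larger.

Thus $\bar\mu$ is optimal, which is alternative (a). **Q.E.D.**

### *The Effect of Exploration*

To guarantee global optimality, [Ber21] proposes a second improvement at each stage, at a randomly chosen state. The contraction and control elimination argument of [Ye11], [HMZ13], and [Sch16] shows that uniform sampling also removes the slow convergence of Prop. 4.1. We include the short adaptation for comparison.

> **Proposition 4.3:** Consider any discounted problem with $n$ states and $P$ state-control pairs. Suppose that at each stage $Q_{\mu^k}(x,\cdot)$ is minimized at $x=x_k$ and at one other state chosen uniformly at random. Let $h$ be the least integer with $\alpha^h<1-\alpha$. Then the expected number of stages until the policy is optimal is at most $Ph(n\ln n+n+1)$.

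**Proof:** Divide time into epochs, each ending as soon as the minimization has been performed at every state. Conditioned on the past, an epoch has expected length at most
$$\sum_{t\ge0}\min\{1,n(1-1/n)^t\}\le n\ln n+n+1.$$

By monotonicity, $J_{\mu^{k+1}}\le T_{\mu^{k+1}}J_{\mu^k}\le J_{\mu^k}$. If an epoch begins with policy $\mu$ and treats state $x$ at stage $k$, then
$$J_{\mu^{k+1}}(x)\le(TJ_{\mu^k})(x)\le(TJ_\mu)(x).$$
So each epoch multiplies the sup-norm distance to $J^*$ by at most $\alpha$.

Let $\mu$ be nonoptimal, and put $\delta=T_\mu J^*-J^*$. Since $T_\mu$ is a contraction, some state $x$ has $\delta(x)\ge(1-\alpha)\|J_\mu-J^*\|_\infty$. Every policy $\nu$ with $\nu(x)=\mu(x)$ satisfies $J_\nu(x)-J^*(x)\ge\delta(x)$. After $h$ epochs the distance to $J^*$ is less than $\delta(x)$, so the pair $(x,\mu(x))$ is never used again. This can happen at most $P$ times. **Q.E.D.**

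## 5. Concluding Remarks

Restricting policy improvement to the current state changes the complexity of PI. For a fixed discount factor and two controls per state, one uniformly sampled improvement per stage gives an optimal policy in $O(n^2\log n)$ expected stages. Without it, even local optimality can require $2^{\Omega(n^{1/3})}$ stages, and global optimality of the limit is PSPACE-complete to predict. Exploration therefore affects the speed of convergence as well as the quality of the limit.

Lookahead of any fixed depth $\ell$ does not remove the lower bound on the number of policy changes. If we replace $d(u)$ by $\ell d(u)$ in Section 4, every arc takes at least $\ell$ transitions. An $\ell$-step lookahead with terminal cost $J_{\mu^k}$ then compares the same Q-factors at every node of the network.

Our examples use costs of polynomial bit length, and after normalization many of their improvements are exponentially small. We do not know whether the exponent $n^{1/3}$ can be raised to $n$. The construction also uses discounting to make successive passes almost independent, so it leaves open the corresponding questions for deterministic average cost problems.
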